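# Spectral upper bounds for the stability number beyond the Lasserre hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1971, D. Cvetković bounded the stability number of a graph by the number of nonnegative eigenvalues of its adjacency matrix. The bound stays valid when the edges carry real weights. We compare it with the Lasserre hierarchy, whose first level is the theta number of Lovász. For every $k\ge1$ there are graphs on which the weighted bound equals $2k$, while the $k$-th level of the hierarchy is arbitrarily large. With $2k-1$ in place of $2k$ this is impossible. Without weights we obtain an additive separation: on certain bounded-degree graphs with $O(k^3)$ vertices Cvetković's bound is exact, while the $k$-th level exceeds it by at least one. We also give a converse in terms of the distance of the negative eigenvalues from zero.

**Keywords:** stability number, spectral bound, inertia, Lasserre hierarchy

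## 1 Introduction

Optimizing Hoffman's eigenvalue bound over all edge weightings (the method of variables) leads to the theta number of Lovász [12]. In [18] M. Ujvári derived four further upper bounds on the stability number from the extreme eigenvalues and the Perron vector, examined the effect of weights, and asked whether these bounds can improve on the theta number. Behind this lies a general question: how much can eigenvalues certify that semidefinite programming cannot? The theta number is only the first level of Lasserre's hierarchy, so the comparison should be made with all levels.

We make this comparison for the bound that counts eigenvalues by sign. (The question on the four bounds of [18] themselves is not treated here.) Some notation is needed to state the results.

Let $G$ be a finite simple graph with 0-1 adjacency matrix $A(G)$ and stability number $\alpha(G)$. As in [18], $\mathcal A$ is the set of real symmetric matrices $A$ with $|A|\le A(G)$ elementwise, and $\Lambda_A$ is the largest eigenvalue of $A$. We write $I$ for the identity matrix, $J$ for the all-ones matrix, and $[m]$ for $\{1,\dots,m\}$.

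Let $\nu(A)$ be the number of nonnegative eigenvalues of $A$, counted with multiplicity. The *inertia bound* is
$$\nu(G):=\min_{A\in\mathcal A}\nu(A).$$
A stable set spans a zero principal submatrix, so interlacing gives (see [3], [2])
$$\alpha(G)\le\nu(G)\le\nu(A(G)).\tag{1}$$

A *$k$-functional* of $G$ is a linear functional $\ell$ on the real polynomials of degree at most $2k$ in the variables $x_v$ $(v\in V(G))$ such that

- $\ell(1)=1$;
- $\ell(p^2)\ge0$ if $\deg p\le k$;
- $\ell(p)=0$ if $p$ vanishes at the incidence vector of every stable set.

The monomials belonging to stable sets are linearly independent as functions on these incidence vectors. Hence a $k$-functional amounts to numbers $\ell_\sigma=\ell(\prod_{v\in\sigma}x_v)$, $|\sigma|\le2k$, such that $\ell_\emptyset=1$, $\ell_\sigma=0$ for non-stable $\sigma$, and the matrix $(\ell_{\sigma\cup\tau})_{|\sigma|,|\tau|\le k}$ is positive semidefinite. The $k$-th level of the Lasserre hierarchy is
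$$\operatorname{las}_k(G):=\max\Big\{\sum_v\ell(x_v):\ \ell\text{ is a $k$-functional of }G\Big\}.$$
It is known ([10], [11]) that $\vartheta(G)=\operatorname{las}_1(G)\ge\operatorname{las}_2(G)\ge\dots\ge\alpha(G)$, and that $\operatorname{las}_k(G)=\alpha(G)$ for $k\ge\alpha(G)$.

The definition immediately gives the following *substitution rule*. If an affine map $\Phi$ takes incidence vectors of stable sets of $G$ to incidence vectors of stable sets of $G'$, and $\ell$ is a $k$-functional of $G$, then $p\mapsto\ell(p\circ\Phi)$ is a $k$-functional of $G'$.

Our first result determines exactly when a given level is bounded in terms of the inertia bound.

**THEOREM 1.1.** *Let $k\ge1$. For every $C$ there is a graph $G$ with*
$$\alpha(G)=\nu(G)=2k,\qquad\operatorname{las}_k(G)\ge C.$$
*On the other hand, $\nu(G)\le2k-1$ implies $\operatorname{las}_k(G)\le2k-1$.*

The second result needs no weights.

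**THEOREM 1.2.** *There is an absolute constant $C$ such that for every $k\ge1$ some graph $G$, with at most $Ck^3$ vertices and maximum degree at most $C$, satisfies*
$$\alpha(G)=\nu(A(G)),\qquad\operatorname{las}_k(G)\ge\alpha(G)+1.$$

Thus there are $n$-vertex graphs whose stability number is obtained in polynomial time by counting eigenvalues of the adjacency matrix, while the hierarchy needs level $\Omega(n^{1/3})$, even after rounding down. The third result shows that such behaviour requires negative eigenvalues close to zero.

**THEOREM 1.3.** *Let $0\ne A\in\mathcal A$, let $-\mu$ be the negative eigenvalue of $A$ closest to zero, and let $\kappa:=1+\Lambda_A/\mu$. Then, for every $k\ge1$,*
$$\big(1-4e^{-4(k-1)/\sqrt\kappa}\big)\operatorname{las}_k(G)\le\nu(A).$$

The earlier comparisons known to us concern the first level. Kwan and Wigderson [9] showed that $\nu$ can be much larger than $\vartheta$. In the other direction, Tang, Zhang and Elphick [16], improving an example of Ihringer, found graphs with $\nu\le t^3+1$ and $\vartheta\ge2^t$. They asked whether $\vartheta$ is bounded by any function of the inertia bound (Question 4.1(2) in [16], where Hermitian weights are also allowed). The case $k=1$ of Theorem 1.1 shows that this fails already at the value 2.

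A negative answer with the value 3 can also be extracted from the Fourier estimates of Davies [4] for distance graphs in Minkowski space, although it is not stated there. That paper, like ours, uses the translations of an indefinite space.

Strong lower bounds for the hierarchy come from locally solvable linear systems over finite fields, see Grigoriev [7], Schoenebeck [14] and Tulsiani [17]. We adapt their character argument to systems over $\mathbb Q$ and $\mathbb Z$, whose inconsistency can be detected by the signature of a real quadratic form.

Theorem 1.1 is proved in Sections 2 and 4, Theorem 1.2 in Section 5, and Theorem 1.3 in Section 6. Section 3 contains the lemma behind Sections 4 and 5.

## 2 The case of the theta number

Here we prove the second assertion of Theorem 1.1, and the first one for $k=1$. All our estimates of $\nu$ come from the following observation (compare Propositions 3.4 and 4.5 in [16]). For a symmetric matrix $M=(m_{uv})$, let $G(M)$ be the graph in which distinct $u,v$ are adjacent if and only if $m_{uv}\neq0$.

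**LEMMA 2.1.** *Let $M$ be a real symmetric matrix with positive diagonal, and let $A$ be obtained from $M$ by setting the diagonal to zero. If $z^TMz\le0$ on a subspace of codimension at most $r$, then $\nu(G(M))\le\nu(A)\le r$.*

*Such a subspace exists if $m_{uv}=a_u^Ty_v+a_v^Ty_u$, where the vectors $y_v$ span a space of dimension at most $r$.*

*Proof.* The matrix $A$ is negative definite on the subspace, and a positive multiple of $A$ lies in $\mathcal A$. In the special case, $z^TMz=2(\sum_uz_ua_u)^T(\sum_vz_vy_v)$, which vanishes when $\sum_vz_vy_v=0$. $\square$

By (1), the next proposition contains the second assertion of Theorem 1.1.

**PROPOSITION 2.1.** *If $\alpha(G)\le2k-1$, then $\operatorname{las}_k(G)\le2k-1$.*

*Proof.* Put $s:=2k-1$. The polynomial $\binom ts$ is at least 1 for $t\ge s$, and negative for $t<0$. For $j\le t\le j+1$, where $j\in\{0,\dots,s-1\}$, its modulus is at most $(j+1)!\,(s-1-j)!/s!\le1$. Hence
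$$q(t):=(t-s)\Big(\binom ts-1\Big)$$
is nonnegative on $\mathbb R$, so it is a sum of squares of polynomials of degree at most $k$.

Let $z:=\sum_vx_v$. The polynomial $(z-s)\binom zs$ vanishes on all stable sets. Therefore every $k$-functional satisfies $0\le\ell(q(z))=s-\ell(z)$. $\square$

To complete the proof of Theorem 1.1 it suffices to find graphs with $\nu(G)\le2k$ and $\operatorname{las}_k(G)$ arbitrarily large. Proposition 2.1 and (1) then force $\alpha(G)=\nu(G)=2k$.

For $k=1$ we use words with prescribed Hamming distances. (Words with prescribed pairwise statistics are used to make $\vartheta$ large in [20] as well, for a different purpose.)

**PROPOSITION 2.2.** *For every $m\ge2$ there is a graph $G$ with $\nu(G)\le2$ and $\vartheta(G)\ge(m+1)/2$.*

*Proof.* Choose pairwise non-parallel unit vectors $p_1,\dots,p_m\in\mathbb Q^2$, and put $\rho_{ij}:=p_i^Tp_j$. Fix $\beta<1$ with $|\rho_{ij}|<\beta$ for $i\ne j$, and an integer $D$ with $((1+\beta^2)/2)^D<1/m$. Then fix a rational $\varepsilon>0$ so small that the numbers $\rho'_{ij}:=(1+\varepsilon)\rho_{ij}$ satisfy
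$$|\rho'_{ij}|\le\beta,\qquad|(\rho'_{ij})^d-\rho_{ij}^d|<1/m\qquad(i\ne j,\ 0\le d\le D).$$
Finally, let $q$ be a large integer such that all $t_{ij}:=q(1-\rho'_{ij})/2$, $i\neq j$, are even integers.

Let $M$ be indexed by $[m]\times\{\pm1\}^q$, with entry
$$(1+\varepsilon)p_i^Tp_j-\xi^T\xi'/q$$
at $(i,\xi),(j,\xi')$. Its diagonal entries equal $\varepsilon$, and it has at most two positive eigenvalues. So $G:=G(M)$ has $\nu(G)\le2$ by Lemma 2.1. For $i\ne j$, the vertices $(i,\xi)$ and $(j,\xi')$ are nonadjacent exactly when $\xi,\xi'$ have Hamming distance $t_{ij}$.

Let $Y$ have ones on the diagonal, the entry $\binom q{t_{ij}}^{-1}$ at each such nonadjacent pair, and zeros elsewhere. Its row sums equal $m$. The characters of the cube decompose $Y$ into $m\times m$ blocks. A character of degree $d$ gives the block $Y_d$ with unit diagonal and off-diagonal entries
$$(Y_d)_{ij}=\mathbb E\,(-1)^{|Z\cap[d]|},$$
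where $Z$ is a uniformly random $t_{ij}$-subset of $[q]$. Since $t_{ij}$ is even, $Y_d=Y_{q-d}$, and we may assume $d\le q/2$. As $q\to\infty$, the indicators of $2D$ given elements belonging to $Z$ converge in distribution to independent ones with mean $(1-\rho'_{ij})/2$.

For $d\le D$ it follows that $(Y_d)_{ij}\to(\rho'_{ij})^d$. So for large $q$ the entries of $Y_d$ are within $1/m$ of those of the positive semidefinite matrix $(\rho_{ij}^d)$.

For $D<d\le q/2$ consider the pairs $\{s,q+1-s\}$, $s\in[D]$. Each has exactly one element in $[d]$. Exchanging the elements of the first pair that is split by $Z$ is a sign-reversing involution. Thus $|(Y_d)_{ij}|$ is at most the probability that no pair is split. This probability does not depend on $d$, and it tends to $((1+(\rho'_{ij})^2)/2)^D<1/m$. So the entries of $Y_d$ are within $1/m$ of those of $I$.

In both cases $Y_d+I$ is positive semidefinite. Hence $Y+I$ is positive semidefinite and vanishes on the edges of $G$. By the semidefinite description of the theta number [12],
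$$\vartheta(G)\ge\frac{\operatorname{tr}(J(Y+I))}{\operatorname{tr}(Y+I)}=\frac{m+1}2.\qquad\square$$

## 3 Local solutions of linear systems

We now describe a way of producing $k$-functionals from an inconsistent linear system with $m$ blocks of variables. The system will be solvable on any few blocks, and the chosen local solutions will differ by restrictions of global solutions of the homogeneous system. Adding a very large random homogeneous solution hides these differences.

Let $\mathcal X,Y_1,\dots,Y_m$ be abelian groups, with homomorphisms $\mathcal X\to Y_i$, $X\mapsto X_i$. For $S\subseteq[m]$ put
$$Y_S:=\prod_{i\in S}Y_i,\qquad X_S:=(X_i)_{i\in S},\qquad K_S:=\{X\in\mathcal X:X_S=0\}.$$
A *local system of order $t$* consists of elements $f^S\in Y_S$ and $h(S,U)\in\mathcal X$, for $S\subseteq U\subseteq[m]$ and $|U|\le t$, such that $h(S,S)=0$ and
$$f^U|_S=f^S+h(S,U)_S.\tag{2}$$
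It follows from (2) that
$$g(S,U,W):=h(S,U)+h(U,W)-h(S,W)\in K_S\qquad(S\subseteq U\subseteq W,\ |W|\le t).\tag{3}$$

We identify $(y_i)_{i\in S}\in Y_S$ with the set $\{(i,y_i):i\in S\}$. Consider a finite graph whose vertices are pairs $(i,y)$ with $y\in Y_i$. We call it *compatible* with the system if every set $f^U+X_U$ $(X\in\mathcal X,\ |U|\le t)$ contained in its vertex set is stable. Such graphs of partial assignments go back to [6].

Suppose $t\ge2k$, and let $\pi_0=1$ and $\pi_1,\dots,\pi_{2k}\in[0,1]$. In the sums below, $S$ and $T$ range over the subsets of $[m]$ of size at most $k$. Put
$$c(S,T):=h(S,S\cup T)-h(T,S\cup T).$$
For a character $\psi$ of $\mathcal X$, that is, a homomorphism into the complex unit circle, define the Hermitian form
$$Q_\psi(z):=\sum_{S,T}\pi_{|S\cup T|}\,\psi(c(S,T))\,z_S\overline{z_T}.$$

**LEMMA 3.1.** *Let $\mathcal X$ be a discrete subgroup of a finite-dimensional normed space. Suppose that sets $\mathcal K_S\subseteq K_S$ of size at most $D$ and numbers $\beta\ge0$, $\gamma>0$ satisfy*
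$$Q_\psi(z)+\beta\sum_S\sum_{g\in\mathcal K_S}|\psi(g)-1|^2|z_S|^2\ge\gamma\sum_S|z_S|^2\tag{4}$$
*for all $\psi$ and $z$. Let $B$ bound the norms of all $h(S,U)$ and of all elements of the sets $\mathcal K_S$. Let $L>0$ be so large that $\varepsilon:=2B/L$ satisfies*
$$\varepsilon\le1,\qquad3\cdot2^m\varepsilon+\beta D\varepsilon^2\le\gamma.\tag{5}$$
*Choose $X\in\mathcal X$ with probability proportional to $e^{-2\|X\|/L}$. Then every compatible graph $G$ satisfies*
$$\operatorname{las}_k(G)\ge\pi_1\sum_{i=1}^m\Pr\big[(i,f^{\{i\}}+X_i)\in V(G)\big].$$

*Proof.* For $\sigma\subseteq V(G)$ with $|\sigma|\le2k$, put
$$\ell_\sigma:=\pi_{|U|}\Pr[f^U+X_U=\sigma]\quad\text{if }\sigma\in Y_U,$$
and put $\ell_\sigma:=0$ if two vertices of $\sigma$ have the same first coordinate. Then $\ell_\emptyset=1$, non-stable sets get the value zero, and $\sum_v\ell_{\{v\}}$ is the claimed bound. It remains to show that
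$$\Omega:=\sum_{\sigma,\tau}p(\sigma)p(\tau)\ell_{\sigma\cup\tau}\ge0$$
for every real function $p$ on the vertex sets of size at most $k$. We extend $p$ by zero to sets not contained in $V(G)$.

Let $w(X)$ be the square root of the probability of $X$. Define functions in $\ell^2(\mathcal X)$ by
$$F_{S,h}(X):=w(X)\,p\big(f^S+(X+h)_S\big),\qquad F_S:=F_{S,0}.$$
By (2),
$$\Omega=\sum_{S,T}\pi_{|S\cup T|}\,\big\langle F_{S,h(S,S\cup T)},\,F_{T,h(T,S\cup T)}\big\rangle.$$

Let $E_h$ be the shift operator, $(E_hF)(X)=F(X+h)$. The function $F_{S,h}$ is $E_hF_S$ multiplied pointwise by $w(X)/w(X+h)$. For $\|h\|\le B$ this ratio differs from 1 by at most $e^{B/L}-1\le\varepsilon$. Hence
$$\|F_{S,h}-E_hF_S\|\le\varepsilon\|F_S\|.\tag{6}$$
For $g\in\mathcal K_S$ we have $F_{S,g}=F_S$, so (6) gives
$$\|E_gF_S-F_S\|\le\varepsilon\|F_S\|.\tag{7}$$

Put $H:=\sum_S\|F_S\|^2$. By (6), replacing each $F_{S,h}$ by $E_hF_S$ changes $\Omega$ by at most
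$$3\varepsilon\Big(\sum_S\|F_S\|\Big)^2\le3\cdot2^m\varepsilon H.$$
Under the Fourier transform, $E_h$ becomes multiplication by $\psi(h)$. By Plancherel's theorem the modified sum is therefore the integral of $Q_\psi\big((\widehat F_S(\psi))_S\big)$ over the dual group. By (4), Plancherel's theorem again, and (7), this integral is at least
$$\gamma H-\beta\sum_S\sum_{g\in\mathcal K_S}\|E_gF_S-F_S\|^2\ge(\gamma-\beta D\varepsilon^2)H.$$
Now (5) gives $\Omega\ge0$. $\square$

## 4 The case of the higher levels

This section completes the proof of Theorem 1.1. Fix $k\ge2$, and put $r:=2k$ and $d:=\binom r2$. For vectors $a_1,\dots,a_m\in\mathbb Q^r$, consider the linear system
$$a_i^Ty_j+a_j^Ty_i=2\delta_{ij}\tag{8}$$
in the unknowns $y_i\in Y_i:=\mathbb Q^r$.

Let $\mathcal X$ be the additive group of rational skew-symmetric $r\times r$ matrices, and let $X_i:=Xa_i$. Each $X\in\mathcal X$ gives a solution of the homogeneous system. If the $a_i$, $i\in S$, are linearly independent, then $K_S$ is a rational vector space of dimension $\binom{r-|S|}2$.

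Distinct sets form a *sunflower with kernel $R$* if any two of them intersect exactly in $R$. By the theorem of Erdős and Rado [5], any family of more than $k!(d-1)^k$ sets of size at most $k$ contains a sunflower with $d$ members.

**LEMMA 4.1.** *For every $m\ge r$ there are $a_1,\dots,a_m\in\mathbb Q^r$ such that any $r$ of them are linearly independent, and*
$$K_{S_1}+\dots+K_{S_d}=K_R\tag{9}$$
*whenever $S_1,\dots,S_d$ have size at most $k$ and form a sunflower with kernel $R$.*

*Proof.* There are finitely many conditions. It suffices to show that each of them holds outside the zero set of a nonzero polynomial in the entries of the $a_i$. For independence this is clear.

Fix a sunflower, and suppose that the vectors indexed by each $S_j$ are independent. Let $\Pi_j$ be the orthogonal projection onto their orthogonal complement. Then $K_{S_j}=\Pi_j\mathcal X\Pi_j\subseteq K_R$. So the dimension of the sum in (9) is the rank of a matrix whose entries are rational functions of the $a_i$. It is enough to find one choice of the $a_i$ for which this rank is $\binom{r-|R|}2$.

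Let the $a_i$, $i\in R$, be distinct standard basis vectors. The remaining standard basis vectors form at most $d$ pairs $\{e_s,e_t\}$. Assign a pair to each $j$ so that every pair is used. For $i\in S_j\setminus R$, choose distinct remaining basis vectors outside the pair assigned to $j$. This is possible because $|S_j|\le k\le r-2$ and the sets $S_j\setminus R$ are disjoint. Then $e_se_t^T-e_te_s^T\in K_{S_j}$, and these matrices span $K_R$. $\square$

Fix such vectors. For $|S|\le r$ choose $f^S=(f^S_i)_{i\in S}$ with $a_j^Tf^S_i=\delta_{ij}$ for $i,j\in S$. For $S\subseteq U$, $|U|\le r$, the vectors $u_i:=f^U_i-f^S_i$ $(i\in S)$ are orthogonal to every $a_j$ with $j\in S$. Hence the skew-symmetric matrix
$$h(S,U):=\sum_{i\in S}\big(u_i(f_i^S)^T-f_i^Su_i^T\big)$$
satisfies $h(S,U)a_j=u_j$ for $j\in S$. We have obtained a local system of order $2k$, and every $f^U+X_U$ satisfies (8) for $i,j\in U$.

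Put
$$s_0:=k\cdot k!\,d^k,\qquad\rho:=4^{-s_0},\qquad\pi_s:=\rho^s.$$
Note that $\rho$ does not depend on $m$.

**LEMMA 4.2.** *Let $\psi$ be a character of $\mathcal X$, and let $\mathcal F$ be the family of sets $S$, $|S|\le k$, such that $\psi$ is trivial on $K_S$. Then $Q_\psi(z)>0$ for every nonzero $z$ supported on $\mathcal F$.*

*Proof.* The inclusion-minimal members of $\mathcal F$ contain no sunflower with $d$ members, since by (9) its kernel would belong to $\mathcal F$. Hence their union $Z$ has at most $s_0$ elements. If $S\in\mathcal F$, then $S\cap Z$ contains a minimal member, so $S\cap Z\in\mathcal F$.

Let $S,T\in\mathcal F$ and $U:=S\cup T$. Write $S_0,T_0,U_0$ for the intersections of these sets with $Z$. Apply (3) to the chains $S_0\subseteq S\subseteq U$ and $S_0\subseteq U_0\subseteq U$. Since $\psi$ is trivial on $K_{S_0}$, we get
$$\psi(h(S_0,S))\,\psi(h(S,U))=\psi(h(S_0,U_0))\,\psi(h(U_0,U)).$$
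Dividing by the same identity for $T$ gives
$$\psi(c(S,T))=\omega_S\,\overline{\omega_T}\,\psi(c(S_0,T_0)),\qquad\text{where }\omega_S:=\overline{\psi(h(S_0,S))}.$$
Thus, up to conjugation by a diagonal unitary matrix, the matrix of $Q_\psi$ on $\mathcal F$ is a principal submatrix of $Q_0\otimes Q_1$, where
$$Q_0:=\big(\rho^{|S\cup T|}\psi(c(S,T))\big)_{S,T\subseteq Z,\ |S|,|T|\le k},\qquad Q_1:=\big(\rho^{|S\cup T|}\big)_{S,T\subseteq[m]\setminus Z}.$$

The matrix $Q_1$ is a Kronecker power of the positive definite matrix $\begin{pmatrix}1&\rho\\\rho&\rho\end{pmatrix}$. In $Q_0$, divide row and column $S$ by $\rho^{|S|/2}$. The result is a Hermitian matrix of order at most $2^{s_0}$, with unit diagonal and with off-diagonal entries of modulus at most $\sqrt\rho=2^{-s_0}$. It is strictly diagonally dominant, so $Q_0$ is positive definite too. $\square$

*Proof of Theorem 1.1 for $k\ge2$.* We first show that (4) holds for suitable finite sets $\mathcal K_S$ and suitable $\beta,\gamma$. Enumerate each of the countable groups $K_S$. Suppose that for every $j$ inequality (4) fails when $\mathcal K_S$ consists of the first $j$ elements of $K_S$, $\beta=j$ and $\gamma=1/j$. Let a character $\psi_j$ and a unit vector $z^{(j)}$ witness this.

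Along a subsequence, $\psi_j$ converges pointwise to a character $\psi$, and $z^{(j)}$ converges to a unit vector $z$. Clearly $Q_\psi(z)\le0$. Since $Q_{\psi_j}(z^{(j)})\ge-2^m$, every $g\in K_S$ satisfies
$$|\psi_j(g)-1|^2\,|z_S^{(j)}|^2\le(2^m+1)/j$$
for large $j$. Hence $\psi$ is trivial on $K_S$ whenever $z_S\ne0$. This contradicts Lemma 4.2.

Now let $\mathcal X_0$ be the subgroup generated by the sets $\mathcal K_S$ and all $h(S,U)$. It is generated by finitely many rational matrices, so it is discrete. Our local system is also a local system over $\mathcal X_0$. Every character of $\mathcal X_0$ extends to $\mathcal X$, because the circle group is divisible. So (4) holds for $\mathcal X_0$, and Lemma 3.1 applies for sufficiently large $L$.

For each $i$ choose a finite set of values of $f^{\{i\}}+Xa_i$, $X\in\mathcal X_0$, with total probability at least $1/2$. Let $M$ be indexed by the resulting pairs $(i,y)$, with entry $a_i^Ty'+a_j^Ty$ at $(i,y),(j,y')$. By (8), the diagonal entries of $M$ equal 2, and $G:=G(M)$ is compatible with the system. Lemmas 2.1 and 3.1 give
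$$\nu(G)\le2k,\qquad\operatorname{las}_k(G)\ge\rho m/2.$$
Since $m$ is arbitrary, the theorem follows. $\square$

The matrix $M$ has rank at most $4k$. So for $k\ge2$ the $k$-th level is also unbounded on the graphs whose Haemers rank bound [8] over $\mathbb R$ is at most $4k$.

## 5 The case of the adjacency matrix

Theorem 1.2 is based on a simpler inconsistent system, which asks for a flow with net outflow 1 at every node of a graph. We apply Lemma 3.1 with explicit constants, write the flow values in binary, and finally remove the weights.

There is an absolute constant $h_0>0$ such that, for every large even $m$, some cubic graph $\Gamma$ on $[m]$ has the following property (see [1]): every set $Z$ of at most $m/2$ nodes is joined to its complement by at least $h_0|Z|$ edges.

Given $k$, let $m$ be the least power of two that exceeds both $3k(3+h_0)/h_0$ and a sufficiently large absolute constant. Then $m=O(k)$. For $|S|\le3k$ the graph $\Gamma-S$ has a component with more than $m/2$ nodes, since otherwise $3|S|\ge h_0(m-|S|)$. We call it the *large component*.

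A *flow* assigns integers $\phi(i,j)=-\phi(j,i)$ to the ordered pairs of neighbouring nodes. Its outflow at $i$ is $\sum_j\phi(i,j)$.

Put $b:=15m$. The vertices of the graph $G_0$ are the pairs $(i,y)$, where $y=(y_j)$ is an integer vector indexed by the three neighbours of $i$, with
$$\sum_jy_j=1,\qquad|y_j|<2^b.$$
Two distinct vertices $(i,y)$ and $(j,y')$ are adjacent if $i=j$, or if $i,j$ are neighbours and $y_j+y'_i\ne0$.

**PROPOSITION 5.1.** $\operatorname{las}_k(G_0)\ge m(1-2^{1-m})$.

*Proof.* Let $\mathcal X$ be the group of flows with zero outflow everywhere, with the maximum norm. Let $X_i\in Y_i:=\mathbb Z^3$ consist of the three values leaving $i$.

For a node $s$, let $\phi^s$ be the flow in which every other node sends one unit to $s$ along a fixed spanning tree. Its values have modulus at most $m-1$. For $|S|\le3k$ choose a node $s(S)$ in the large component of $\Gamma-S$, and let $f^S$ consist of the values of $\phi^{s(S)}$ leaving the nodes of $S$.

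If $S\subseteq U$ and $|U|\le3k$, then $s(S)$ and $s(U)$ are joined by a path in $\Gamma-S$. Subtract from $\phi^{s(U)}-\phi^{s(S)}$ a flow of $m$ units from $s(S)$ to $s(U)$ along this path. The result is an element $h(S,U)\in\mathcal X$ of norm at most $3m$ that satisfies (2). So we have a local system of order $3k$, and $G_0$ is compatible with it.

Let $\mathcal K_S$ consist of all the elements $g(S,U,W)$ in (3). We may take $D=4^m$ and $B=9m$. Put
$$\pi_s:=1-2^{-m}+2^{-m-s}.$$
The matrix $(2^{-|S\cup T|})_{S,T\subseteq[m]}$ is the $m$-th Kronecker power of a $2\times2$ matrix with least eigenvalue above $1/8$. Hence the least eigenvalue of $(\pi_{|S\cup T|})$ is at least $16^{-m}$.

To verify (4), fix $\psi$ and put $d_S:=\max_{g\in\mathcal K_S}|\psi(g)-1|$. Choose $R$, $|R|\le k$, with $d_R$ minimal, and put $\omega_S:=\psi(c(S,R))$. With $W:=S\cup T\cup R$ we have
$$c(S,T)=h(S,W)-h(T,W)+g(S,S\cup T,W)-g(T,S\cup T,W),$$
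and similarly for $c(S,R)$ and $c(T,R)$. Thus $c(S,T)-c(S,R)+c(T,R)$ is a signed sum of two elements from each of $\mathcal K_S$, $\mathcal K_T$ and $\mathcal K_R$. Consequently
$$|\psi(c(S,T))-\omega_S\overline{\omega_T}|\le2(d_S+d_T+d_R)\le3(d_S+d_T).$$
It follows that
$$Q_\psi(z)\ge16^{-m}\|z\|^2-6\cdot2^m\|z\|\Big(\sum_Sd_S^2|z_S|^2\Big)^{1/2}\ge\frac{16^{-m}}2\|z\|^2-18\cdot64^m\sum_Sd_S^2|z_S|^2.$$
So (4) holds with $\gamma=16^{-m}/2$ and $\beta=18\cdot64^m$. For large $m$, (5) holds with $L:=2^{7m}$.

The sum normalizing the distribution of $X$ is at least 1, and $\Gamma$ has $3m/2$ edges. Hence, for large $m$,
$$\Pr[\|X\|>L^2]\le\sum_{t>L^2}(2t+1)^{3m/2}e^{-2t/L}\le\sum_{t>L^2}e^{-t/L}\le Le^{-L}\le2^{-m}.$$
Since $L^2+m<2^b$, Lemma 3.1 gives $\operatorname{las}_k(G_0)\ge\pi_1m(1-2^{-m})\ge m(1-2^{1-m})$. $\square$

The graph $G_0$ has exponentially many vertices. The next step reduces their number. Put $N:=mb$.

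**PROPOSITION 5.2.** *There is a symmetric integer matrix $A_1$ of order $O(m^2)$, with zero diagonal and entries of modulus $2^{O(m)}$, such that $G_1:=G(A_1)$ has bounded degree and*
$$\alpha(G_1)=\nu(A_1)=N-1,\qquad\operatorname{las}_k(G_1)\ge N-\tfrac12.$$

*Proof.* The vertices are divided into $N$ *cells* $(i,t)$, where $i\in[m]$ and $0\le t<b$. A vertex of the cell $(i,t)$ is a triple $v=(\xi,c,c')$. Here $\xi=(\xi_j)\in\{0,\pm1\}^3$ is indexed by the neighbours of $i$, the carries $c,c'$ lie in $\{-3,\dots,3\}$, and
$$c+\sum_j\xi_j=2c',\qquad c=-1\ \text{ if }t=0,\qquad c'=0\ \text{ if }t=b-1.$$
Assign to $v$ the vector $z_v\in\mathbb Z^N$, indexed by the cells, with
$$\begin{aligned}z_v(i,t)&=1,&z_v(j,t)&=-b2^t\xi_j\quad(j\text{ a neighbour of }i),\\z_v(i,t-1)&=-b2^tc-(b-t),\qquad&z_v(i,t+1)&=b2^{t+1}c'+(b-t-1),\end{aligned}$$
and with all other entries zero. These formulas give zero for the nonexistent cells $(i,-1)$ and $(i,b)$. The entries of $z_v$ sum to zero, so the $z_v$ span a space of dimension at most $N-1$.

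Let $e_v$ be the standard basis vector of the cell of $v$. Put $m_{uv}:=e_u^Tz_v+e_v^Tz_u$ and $A_1:=M-2I$. Lemma 2.1 gives $\nu(A_1)\le N-1$. Each cell has at most $27\cdot7$ vertices, and sends edges to at most five other cells. This gives the claims on the order and the degrees. The claim on the entries is clear.

For an integer $a$, let $\xi^t(a)$ be the $t$-th binary digit of $|a|$, multiplied by the sign of $a$. For a vertex $(i,y)$ of $G_0$ define $c_0,\dots,c_b$ by
$$2^tc_t=-1+\sum_j\sum_{s<t}2^s\xi^s(y_j).\tag{10}$$
The right-hand side is congruent to $-1+\sum_jy_j=0$ modulo $2^t$. So the $c_t$ are integers. Moreover $|c_t|\le3$, $c_0=-1$ and $c_b=0$. Thus $(i,y)$ determines the vertex $\big((\xi^t(y_j))_j,c_t,c_{t+1}\big)$ in each cell $(i,t)$.

These $b$ vertices are pairwise nonadjacent, because consecutive ones have matching carries. Vertices arising from nonadjacent vertices of $G_0$ are nonadjacent too, because $\xi^t(-a)=-\xi^t(a)$. We obtain a linear map that takes each stable set of $G_0$ to a stable set of $G_1$ that is $b$ times as large. By the substitution rule and Proposition 5.1,
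$$\operatorname{las}_k(G_1)\ge N(1-2^{1-m})\ge N-\tfrac12.$$

It remains to find a stable set of size $N-1$. Write $m=2^{t_0}$, and take a flow $\phi^s$. Its digits in positions $t\ge t_0$ vanish. At the nodes $i\ne s$ use the vertices just described. At $s$ the outflow is $1-m\equiv1\pmod{2^{t_0}}$, so (10) still defines integer carries for $t\le t_0$. Use the corresponding vertices in the cells $(s,t)$ with $t<t_0$, and the zero triple in the cells with $t>t_0$. This stable set misses only the cell $(s,t_0)$. $\square$

To remove the weights we combine two familiar devices: subdividing edges twice, as in Poljak [13], and representing an integer by a number of paths, as in Valiant [19].

**LEMMA 5.1.** *Let $A$ be a symmetric integer matrix with zero diagonal and entries of modulus less than $2^q$, and let $G:=G(A)$. There are an integer $n_0=O(q|E(G)|)$ and a graph $G'$ with $|V(G)|+2n_0$ vertices such that*
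$$\nu(A(G'))=\nu(A)+n_0,\qquad\alpha(G')\ge\alpha(G)+n_0,\qquad\operatorname{las}_k(G')\ge\operatorname{las}_k(G)+n_0$$
*for all $k$. The old vertices keep their degrees, and the new ones have degree at most 4.*

*Proof.* For an edge $uv$, take two directed paths $p_0\dots p_q$ and $p'_0\dots p'_q$. Double every arc of the first path, and add the arc $p_sp'_s$ whenever the $s$-th binary digit of $|a_{uv}|$ is 1. There are exactly $|a_{uv}|$ directed paths from the source $p_0$ to the sink $p'_q$.

Subdivide every arc once. If $a_{uv}>0$, append one more arc leading to a new sink. We get an acyclic digraph with $O(q)$ nodes and with in- and outdegrees at most 3. In it, the number of source-sink paths of odd length minus the number of those of even length is $a_{uv}$.

Replace the edge $uv$ by the following graph. Each node $z$ of the digraph gives an edge $z^-z^+$, and each arc $zz'$ gives an edge $z^+z'^-$. Join $u$ to the minus copy of the source, and $v$ to the plus copy of the sink. Doing this for all edges gives $G'$. Let $n_0$ be the total number of nodes of the digraphs.

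Let $F$ be the adjacency matrix of one digraph. The corresponding new vertices span the block
$$\begin{pmatrix}0&(I+F)^T\\I+F&0\end{pmatrix}$$
of $A(G')$. Since $F$ is nilpotent, this block is nonsingular, and exactly half of its eigenvalues are positive. Its inverse has zero diagonal blocks. Its only contribution to the Schur complement is therefore at the positions $uv$ and $vu$, and it equals the source-sink entry of
$$-(I+F)^{-1}=-I+F-F^2+\cdots,$$
which is $a_{uv}$. So the Schur complement with respect to all new vertices is $A$. Sylvester's law of inertia gives $\nu(A(G'))=\nu(A)+n_0$.

Finally, put $x_{z^+}:=x_u$ and $x_{z^-}:=1-x_u$ for all nodes $z$ belonging to the edge $uv$. This affine map extends every stable set of $G$ to a stable set of $G'$ with $n_0$ more vertices. The two inequalities follow, the second by the substitution rule. $\square$

*Proof of Theorem 1.2.* Apply Lemma 5.1 to $A_1$. The graph $G'$ has bounded degree and $O(m^3)=O(k^3)$ vertices. By (1) and Proposition 5.2,
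$$\alpha(G')=\nu(A(G'))=N-1+n_0,\qquad\operatorname{las}_k(G')\ge\alpha(G')+\tfrac12.$$
Let $G$ be the disjoint union of two copies of $G'$. This doubles both the stability number and the number of nonnegative eigenvalues. The substitution $x\mapsto(x,x)$ gives $\operatorname{las}_k(G)\ge2\operatorname{las}_k(G')$. $\square$

Taking more copies, we get arbitrarily large graphs of bounded degree with $\alpha(G)=\nu(A(G))$ and
$$\operatorname{las}_k(G)\ge\alpha(G)+\frac{|V(G)|}{Ck^3}.$$

## 6 A converse

When the negative eigenvalues stay away from zero, the rank argument behind (1) can be approximated by polynomials of low degree. This leads to Theorem 1.3.

*Proof of Theorem 1.3.* The case $k=1$ is trivial, so let $k\ge2$. Rescale $A$ so that $\mu=1$, and put $r:=\nu(A)$. Since $A\ne0$ has trace zero, $\kappa>1$.

Let $P$ act as $A+I$ on the span of the eigenvectors with nonnegative eigenvalues, and as zero on its orthogonal complement. Then $P=UU^T$ for a matrix $U$ with $r$ columns, and the three matrices
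$$I,\qquad P-A-I,\qquad\kappa I-P\tag{11}$$
are positive semidefinite. Let $P_\sigma$ be the principal submatrix of $P$ on a stable set $\sigma$. The principal submatrices of the matrices (11) on $\sigma$ are $I$, $P_\sigma-I$ and $\kappa I-P_\sigma$.

Let $\Delta:=\operatorname{diag}(x_v)$. For a polynomial $s(t)=\sum_js_jt^j$ of degree at most $k-1$, put
$$Z_s:=\sum_js_j\Delta(P\Delta)^j.$$
Its entries have degree at most $k$. At the incidence vector of $\sigma$ it equals $s(P_\sigma)$, bordered by zeros. If $H$ is one of the matrices (11), then $\operatorname{tr}(Z_s^THZ_s)$ is a sum of squares of polynomials of degree at most $k$. Hence the function $\sigma\mapsto\operatorname{tr}f(P_\sigma)$ agrees on stable sets with such a sum of squares whenever $f$ has one of the forms
$$s(t)^2,\qquad(t-1)s(t)^2,\qquad(\kappa-t)s(t)^2.\tag{12}$$

The Chebyshev polynomial $q$ of degree $k-1$ for the interval $[1,\kappa]$, normalized by $q(0)=1$, satisfies on this interval
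$$|q|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{k-1}\le\delta:=2e^{-2(k-1)/\sqrt\kappa}.$$
By the Markov–Lukács theorem ([15], Theorem 1.21.1),
$$\delta^2-q(t)^2=s_0(t)^2+(t-1)(\kappa-t)s_1(t)^2,$$
where $\deg s_0\le k-1$ and $\deg s_1\le k-2$. The identity
$$(\kappa-1)(t-1)(\kappa-t)=(t-1)(\kappa-t)^2+(\kappa-t)(t-1)^2$$
then shows that $\delta^2-q^2$ is a sum of polynomials of the forms (12).

At the incidence vector of $\sigma$, the $r\times r$ matrix $U^T\Delta U$ has the same nonzero eigenvalues as $P_\sigma$. Since $1-q^2$ vanishes at zero, applying it to either matrix gives the same trace. Therefore
$$r-(1-\delta^2)|\sigma|=\operatorname{tr}\big(q(U^T\Delta U)^2\big)+\operatorname{tr}\big(\delta^2I-q(P_\sigma)^2\big).$$
On stable sets both terms on the right are sums of squares of polynomials of degree at most $k$. Applying a $k$-functional gives $(1-\delta^2)\operatorname{las}_k(G)\le r$. $\square$

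In particular, $\lfloor\operatorname{las}_k(G)\rfloor\le\nu(A)$ as soon as $k>1+\frac14\sqrt\kappa\,\ln(4\nu(A)+4)$.

## 7 Conclusion

The method of variables turns Hoffman's bound into the first level of the Lasserre hierarchy. Applied to Cvetković's bound, it gives a parameter that no fixed level approximates: level $k$ is bounded on the graphs with $\nu(G)\le r$ if and only if $r<2k$. Even the unweighted bound can be exact on $n$-vertex graphs that require level $\Omega(n^{1/3})$.

Two quantitative questions remain open. The compactness argument of Section 4 gives no estimate on the number of vertices: how fast can $\operatorname{las}_k(G)$ grow with $n$ when $\nu(G)=2k$? The gap in Theorem 1.2 is additive: can the inertia bound beat level $n^c$, for some fixed $c>0$, by a constant factor?
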